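\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{definition}{\sc Definition}
\newtheorem{claim}{\sc Claim}
\newtheorem{ex}{\sc Example}
\newenvironment{proof}{\par \sc Proof.\rm}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\Diamond$\end{ex}}
\newcommand{\lea}{\stackrel{+}{<}}
\newcommand{\Km}{\mathit{Km}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Compression, Bayesian Prediction, and the Gap Between\\
Monotone and A Priori Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The monotone complexity $\Km(x)$ is the length of a shortest program whose
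output starts with $x$. The a priori complexity $\KM(x)$ is the negative
logarithm of the probability that the universal Bayesian mixture gives to $x$.
Their difference measures what is lost when Bayesian prediction is replaced by
compression. Published bounds place the largest difference on strings of length
at most $n$ between about $\log\log n$ (Day, improving on G\'acs) and about
$\log n$. We prove that it is at least $(\log n)^{1/20}$ for all large $n$.
This improves the lower bound exponentially and determines the gap up to a
polynomial. The proof constructs a random order on the leaves of a tree against
which no on-line method can pack the subtrees into intervals.

AMS Subject Classification: Primary 68Q30; Secondary 03D32, 68W27.

Keywords: MDL, monotone complexity, universal semimeasure, prediction,
coding theorem, on-line allocation
\end{abstract}

\section{Introduction}

There are two ideal ways to learn from a growing sequence of observations. One
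keeps all effective explanations and weighs them by Bayes's rule. The other
keeps only the shortest explanation. Much of the appeal of the minimum
description length principle comes from the expectation that the two differ very
little. Vit\'anyi and Li \cite{VL} examine this expectation and support it for
data that are random with respect to a recursive measure. For arbitrary data,
their analysis turns on the size of the gap between two complexities. Here we
show that this gap can be exponentially larger than was known.

{\bf Prediction and compression}
Solomonoff \cite{So64,So78} predicts that $x$ is followed by $y$ with
probability ${\bf M}(xy)/{\bf M}(x)$, where ${\bf M}$ is the universal
semimeasure. Prediction by compression uses $2^{-\Km}$ in place of ${\bf M}$.
The cumulative logarithmic losses of the two methods on $x$ are
$\KM(x)=-\log{\bf M}(x)$ and $\Km(x)$, up to additive constants. The definitions
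are recalled in Appendix~\ref{app.A}. Logarithms are binary, $l(x)$ is the
length of $x$, and $\lea$ is inequality up to an additive constant.

{\bf The gap}
For finite objects, the Coding Theorem says that the shortest program accounts
for a fixed fraction of the universal probability. Levin \cite{Le73} conjectured
the same for sequences, that is, that $\Km-\KM$ is bounded. The standard
estimates are
\begin{equation}\label{eq.known}
\KM(x)\lea\Km(x)\lea\KM(x)+K(l(x)),
\end{equation}
where $K$ is prefix complexity. They allow a gap of about $\log l(x)$.
Theorem~\ref{theo.main} states that a fixed power of $\log l(x)$ is attained.

{\bf Method}
A program is an interval, and the universal probability of $x$ is the total
length of many intervals. To keep $\Km$ close to $\KM$, a machine must arrange
that a good part of this length forms a single interval. It has to do so for all
prefixes at once, while the probability is still being enumerated. In
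Section~\ref{sect.gap} we reduce the theorem to a finite game about filling
intervals almost completely. Section~\ref{sect.order} defines a random order of
enumeration. Section~\ref{sect.repair} shows that, under this order, the holes
in partly filled intervals can rarely be repaired. Section~\ref{sect.win}
finishes the proof.

{\bf Comparison with Related Work}
G\'acs \cite{Ga83} refuted Levin's conjecture. For binary strings his lower
bound grows like an inverse of Ackermann's function, and this is the bound
quoted in \cite{VL}. Day \cite{Da11} proved that for every $c<1$ there are
infinitely many $x$ with $\Km(x)-\KM(x)>c\log\log l(x)$. Chapter 5 of
\cite{SUV} gives an exposition of the G\'acs--Day theorem. We know of no earlier
lower bound in terms of length that exceeds order $\log\log l(x)$. Hutter
\cite{Hu06} studies other ways in which prediction by $\Km$ can fall short.

We take two ideas from G\'acs and Day: the view of a monotone machine as an
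on-line allocator of space to the nodes of a tree, and the accumulation of
wasted space by recursion. Their adversary reacts to the reserves that the
allocator makes, and profits from fragments too small for later requests. Our
basic adversary does not react at all, and profits from holes inside the
intervals actually allocated. Deriving a deterministic adversary from a random
one is a standard device \cite{Ya77}. A random workload is used for a lower
bound on memory allocation with deletions in \cite{Be26}. Other recent results
on ${\bf M}$ obtained from games on trees appear in \cite{BK26}. The proof of
Theorem~\ref{theo.main} uses only the facts listed in Appendix~\ref{app.A}.

\section{Shortest Programs and Universal Probability}\label{sect.gap}

\begin{theorem}\label{theo.main}
For every binary string $z$ and all sufficiently large $n$, there is an
extension $x$ of $z$ with $l(x)\le n$ and
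\[ \Km(x)-\KM(x)\ \ge\ (\log n)^{1/20}. \]
\end{theorem}

Together with (\ref{eq.known}), this gives the size of the gap up to a
polynomial.

\begin{corollary}
For all large $n$,
\[ (\log n)^{1/20}\ \le\ \max_{l(x)\le n}\{\Km(x)-\KM(x)\}\ \le\ (1+o(1))\log n .\]
\end{corollary}

\begin{corollary}[Prediction by Compression]
There is an infinite sequence, and indeed a comeager set of them, having
infinitely many prefixes $x$ with $\Km(x)-\KM(x)\ge(\log l(x))^{1/20}$.
\end{corollary}

The second corollary holds because, for each $n_0$, the sequences with such a
prefix of length at least $n_0$ form a dense open set.

\subsection{The Filling Game}

The game has parameters $A,N,Q$ and $\varepsilon$, all integral powers of two.
Its tree consists of the words of length at most $N$ over an alphabet of $Q$
letters. A node $v$ of length $j$ has {\em level} $j$ and {\em mass}
$m(v)=Q^{-j}$. The nodes {\em below} $v$ are its extensions, including $v$
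itself. A {\em block} of level $j$ is an interval $[iQ^{-j},(i+1)Q^{-j})$ with
$i\ge0$ an integer. We write $|X|$ for the length of a set of reals $X$.

\begin{definition}\rm
Alice {\em activates} leaves one at a time, each at most once. When she
activates $\ell$, Bob {\em occupies} a finite union of dyadic intervals in
$[0,\infty)$, of length at most $Am(\ell)$ and disjoint from everything occupied
before. These points {\em belong} to $\ell$ and to all its ancestors. Unoccupied
points are {\em free}.

A block is {\em clean for $v$} if all its occupied points belong to $v$. When
Alice stops, a node $v$ is {\em served} if some block of its level is clean for
$v$ and has free fraction at most $\varepsilon$. A node is {\em needy} if it is
not served and at least half of the leaves below it were activated. Alice wins
if, at some level $j<N$, the needy nodes have total mass at least $1/2$.
\end{definition}

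\begin{example}
If Alice activates every leaf, then Bob wins by giving the $i$th leaf the $i$th
block of level $N$. So she has to omit some leaves. Bob has plenty of spare
length with which to fill their places. But if he fills a place from a distant
leaf, the blocks of the nodes in between become unclean. He needs a nearby leaf,
and the last nearby leaf may arrive before he knows which omissions are final.
\end{example}

\begin{theorem}\label{theo.game}
For all large $a$ and $A=2^a$ there are $N,Q,\varepsilon$, computable from $a$,
such that $\log(NQ/\varepsilon)=O(a^{19}\log a)$ and Bob has no winning strategy.
\end{theorem}

\subsection{From the Game to the Gap}

We derive Theorem~\ref{theo.main} from Theorem~\ref{theo.game}.

\begin{proof}
Fix a large $a$. Represent a program $p$ in the usual way by a dyadic
subinterval of $[0,A/4)$, of length $(A/4)2^{-l(p)}$. Let $\Omega_x$ be the
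union of the intervals of the programs for $x$. Then
$\Omega_{xy}\subseteq\Omega_x$, and incomparable strings have disjoint sets.
For $\sigma$ a power of two, to {\em request} $(x,\sigma)$ is to search for a
program for $x$ whose interval has length at least $\sigma$, and to return a
dyadic subinterval of length $\sigma$. The search may go on forever.

For $0\le i\le 2A/\varepsilon$ we define an algorithm $F_i(x,\sigma)$ that
deposits probability on extensions of $x$ and makes requests. It will have the
following properties.
\begin{itemize}
\item[(i)] It deposits at most $\sigma$. Whenever it requests $(x',\sigma')$, it
has deposited at least $\sigma'/4$ on extensions of $x'$.
\item[(ii)] It halts unless a request goes unanswered. If it halts, it has
deposited some $d\ge\sigma/2$, and it returns a subset of $\Omega_x$ of length
at least $(i\varepsilon/2)d$.
\end{itemize}

The algorithm $F_0(x,\sigma)$ deposits $\sigma$ on $x$ and returns the empty set.
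The algorithm $F_{i+1}(x,\sigma)$ plays the filling game at
$x'=x000,x001,\ldots$ in turn, until it has deposited at least $\sigma/2$.
In the game at $x'$, the node $v$ stands for the string $x'v$, with $\log Q$
bits per letter, and the unit of length and of probability is $\sigma/2$. To
activate $\ell$, we run $F_i(x'\ell,m(\ell)\sigma/2)$. The returned set, cut down
to $Am(\ell)$ units if it is longer, is taken as Bob's move. Since
$i\varepsilon/2\le A$, its length is still at least $i\varepsilon/2$ times the
deposit at $\ell$.

All sets involved lie in $[0,A/4)$ and can be taken to be unions of dyadic
intervals of one length, computable in advance. With Bob restricted to such
moves the game is finite. By Theorem~\ref{theo.game} and the determinacy of
finite games, Alice has a winning strategy. We find one by exhaustive search and
follow it.

At the end of the game, we request $(x'v,m(v)\sigma/2)$ for each needy node $v$
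of a level at which Alice has won. The answers are disjoint blocks. The block of
$v$ lies in $\Omega_{x'v}$ and is therefore clean for $v$. As $v$ is not served,
its free fraction exceeds $\varepsilon$. So these blocks add at least
$\varepsilon/2$ units to the occupied set, while the game deposits at most one
unit. We return the union of the occupied sets and the blocks over all games
played. This gives the length required in (ii).

At least $m(v)/4$ units were deposited below each needy $v$. Hence each game
deposits between $\sigma/16$ and $\sigma/2$, eight games suffice, and the rest of
(i) and (ii) follows.

Now run $F_{2A/\varepsilon}(z,1)$. It cannot halt, since it would return a subset
of $[0,A/4)$ of length at least $A/2$. So some request $(x,\sigma)$ is never
answered, and $\Km(x)>a-2-\log\sigma$. Let $\mu_a(u)$ be the total deposit on
extensions of $u$. These are semimeasures, enumerable uniformly in $a$, and
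$\mu_a(x)\ge\sigma/4$. Since ${\bf M}$ dominates $\sum_a\mu_a/(2a^2)$,
\[ \Km(x)-\KM(x)\ \ge\ a-2\log a-O(1), \]
where the constant depends on $z$ but not on $a$. Also,
\[ l(x)\le l(z)+(2A/\varepsilon)(N\log Q+3)=2^{O(a^{19}\log a)}. \]
Given a large $n$, take $a=\lceil2(\log n)^{1/20}\rceil$.
\end{proof}

\section{A Random Order of the Leaves}\label{sect.order}

It remains to prove Theorem~\ref{theo.game}. Fix a strategy for Bob. We let Alice
activate leaves in a random order that does not depend on his moves, and show
that she wins with positive probability. Each random choice is drawn at the
moment stated, independently of the past.

\subsection{Parameters}

Throughout, $a$ is large and $A=2^a$. Let $T=11a$, and let $B$ be the least power
of two with $B\ge2^{10}T^3$. Put
\[
\begin{array}{lll}
\varphi=1/(4B), & \kappa=\varphi/(4T), & \nu=8a/\kappa,\\[2pt]
D=2^{14}T^4, & R=T\nu, & \Gamma=(T+3)R,\\[2pt]
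k=a+2, & J=2Tk, & E=2k(1+J\Gamma)+1,\\[2pt]
N=B^{2D\nu+J},\qquad & Q=N^{20},\qquad & \varepsilon=Q^{-E}.
\end{array}
\]
Then $\nu$ is an even integer of order $a^5$, $E=O(a^{10})$, and
$\log N=O(a^9\log a)$. This gives the size bound in Theorem~\ref{theo.game}.
Note that $A$ exceeds every fixed power of $a$, and that $N$ exceeds every fixed
power of $AT^\nu$.

\subsection{Procedures}

A {\em procedure of height $h$} is run at a node $y$, the {\em root} of the run.
It {\em calls}, one after another, some of the nodes $h$ levels below $y$. The
effect of a call depends on the context. The call may be skipped, it may start
another run at the called node, or it may activate the called node if that is a
leaf. In every case only leaves below the called node are activated, and the
call ends before the next one begins.

If $y$ has level $j$, the {\em range} of the run is $\{j,\ldots,j+h-1\}$. The run
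{\em contains} the nodes below $y$ whose levels are in its range. We combine
procedures in two ways.

\begin{definition}\rm
Let $\cA,\cB$ have height $L$, and let $r\ge A^{10}$. The {\em guarded} procedure
${\rm Guard}(r;\cA,\cB)$ has height $rL$ and is made of {\em layers} of height
$L$. A layer at a node $z$ does the following.
\begin{enumerate}
\item It {\em marks} each node $L$ levels below $z$, independently, with
probability $A^{10}/r$.
\item It runs $\cA$ at $z$, skipping calls to marked nodes. This is its
{\em opening}.
\item It runs $\cB$ at $z$, skipping calls to unmarked nodes and repeated calls
to the same node. This is its {\em closing}.
\end{enumerate}
The first layer is at the root. A call that is not skipped starts the next layer
at the called node. In the $r$th layer it is a call of the guarded procedure.
\end{definition}

\begin{definition}\rm
Let $\cA$ have height $L/B$. A {\em round} of $\cA$ has height $L$. Run at $z$, it
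first {\em withholds} each node at $L/B,2L/B,\ldots,L$ levels below $z$,
independently, with probability $\varphi$. Then it runs $\cA$ at $z$. Calls to
withheld nodes are skipped. Any other call starts a new run of $\cA$ at the
called node, except at $L$ levels below $z$, where it is a call of the round. The
$B$ ranges of these runs of $\cA$ are the {\em parts} of the range of the round,
numbered from the top.
\end{definition}

Both $\cP_0$ and $\cS_0$ call all nodes at the given height in lexicographic
order. For $i\ge1$ we define two families of procedures.
\begin{itemize}
\item The procedure $\cP_i$ is defined for every height that is a power of $B$
and at least $B^{2Di}$. It first draws a {\em scale} $s$ uniformly from
$\{T+1,\ldots,T+D\}$. Then it runs ${\rm Guard}(B^s;\cP_0,\cB)$, where $\cB$
consists of $T$ successive rounds of $\cP_{i-1}$.
\item The procedure $\cS_i$, for $i\le k$, has height $B^{2D\nu+2Ti}$ and is
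${\rm Guard}(B^{2T};\cA,\cB)$. Here $\cA$ runs $\cS_{i-1}$ twice. The first time it
keeps only calls to nodes whose last letter has $i$th bit $0$, and the second
time only those with $i$th bit $1$. The procedure $\cB$ consists of $J$
successive runs of $\cP_\nu$.
\end{itemize}
Alice runs $\cS_k$, which has height $N$, at the root of the tree and activates
the leaves it calls. The procedures $\cS_i$ deliver the mass of each node in
portions too small to fill a block. The procedures $\cP_i$ prevent Bob from
completing a block that he began in an earlier portion.

\begin{lemma}\label{lem.cover}
Each leaf is activated with probability at least $1-k4^{-J}$.
\end{lemma}
\begin{proof}
We first show by induction that $\cP_i$ misses a given bottom node with
probability at most $\varphi$. If this holds for $\cP_{i-1}$, a round misses a
given node with probability at most $2B\varphi=1/2$. For $\cP_i$ to miss a node,
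its ancestor at the bottom of one of the $r$ layers must be marked and then
missed by $T$ rounds. This has probability at most $A^{10}2^{-T}=1/A\le\varphi$.

If $q_i$ bounds the probability that $\cS_i$ misses a given node, we may take
$q_0=0$ and $q_i=B^{2T}(q_{i-1}+\varphi^J)$. Hence
$q_k\le kB^J\varphi^J=k4^{-J}$.
\end{proof}

\section{Repairing Partly Filled Blocks}\label{sect.repair}

\begin{definition}\rm
The {\em fullness} of a block is the largest integer $c\le E$ such that its free
fraction is at most $Q^{-c}$. We write $I_j(\omega)$ for the block of level $j$
containing the point $\omega$, and $e_j(\omega)$ for its fullness.
\end{definition}

Fullness never decreases with time, and a served node has a clean block of
fullness $E$. In this section we fix a run $G_0$ of $\cP_\nu$, or of $\cS_i$ with
$i\ge1$. Let it have root $y$ and height $h$. Expectations are conditional on the
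history up to its start.

\begin{definition}\label{def.repair}\rm
A node $v$ contained in $G_0$ is {\em repaired} in $G_0$ if some block of its
level is at least one quarter occupied at the start of $G_0$ and the following
holds.
\begin{itemize}
\item For a run of $\cP_\nu$: at the end of $G_0$ the block is clean for $v$, and
its fullness has grown by more than $\Gamma$.
\item For a run of $\cS_i$: at the end of the opening of the layer of $G_0$
containing $v$, the block is clean for $v$, and its fullness has grown by more
than $2$.
\end{itemize}
\end{definition}

\begin{theorem}[Repair Inequality]\label{theo.repair}
The expected total mass of the nodes repaired in $G_0$ is at most $A^{-2}hm(y)$.
\end{theorem}

For comparison, the nodes contained in $G_0$ have total mass $hm(y)$.

\subsection{Normal Points and Sampling}

The {\em children} of a run of $\cP_i$ are the runs of $\cP_{i-1}$ made by the
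rounds of its layers. Openings do not count as children. If $G_0$ is a run of
$\cP_\nu$, its {\em family} consists of $G_0$, its children, their children, and
so on. If $G_0$ is a run of $\cS_i$, the family is $G_0$ alone. In this section,
``run'' means a member of the family and ``layer'' means a layer of such a run.
The last level of the range of a run $G$ is denoted by $b(G)$.

A node is contained in at most $T$ children of any run, one for each round. So it
is contained in at most $2T^\nu$ runs. Consequently,
\begin{equation}\label{eq.count}
\mbox{each leaf is below the roots of at most $2NT^\nu$ runs and $2NT^\nu$ layers.}
\end{equation}

Let $Z$ be the set of points that belong to $y$ at the start of $G_0$. Then
$|Z|\le Am(y)$. A {\em pair} is $(\omega,j)$ with $\omega\in Z$ and $j$ in the
range of $G_0$. Its {\em node} is the node of level $j$ to which $\omega$
belongs. A run or layer contains the pair if it contains that node. Sets of pairs
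are measured by summing lengths over $j$.

A pair is {\em initially live} if, at the start of $G_0$, the block $I_j(\omega)$
is at least one quarter occupied and clean for the node of the pair. It stays
{\em live} as long as this block stays clean. For $z$ below $y$, let $U_z$ be the
union of the blocks of the initially live pairs whose nodes are below $z$. The
maximal ones among these blocks are disjoint, and at least a quarter of each
belongs to $z$. Therefore
\begin{equation}\label{eq.U}
|U_z|\le4Am(z).
\end{equation}

A {\em checkpoint at $z$} is the end of a run with root $z$, or the end of the
opening or of a round of a layer with root $z$. A point $\omega\in Z$ is
{\em normal} if, for every $z$ and at every checkpoint at $z$,
\begin{equation}\label{eq.normal}
I_j(\omega)\subseteq U_z\mbox{ and }j\le j'<N\quad\mbox{imply}\quad
e_{j'}(\omega)\ge e_j(\omega)-1 .
\end{equation}

\begin{lemma}\label{lem.normal}
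The points of $Z$ that are not normal have length at most $N^{-15}m(y)$.
\end{lemma}
\begin{proof}
A block of fullness $c$ has free fraction at most $Q^{-c}$. A subblock of
fullness at most $c-2$ has free fraction above $Q^{-c+1}$. So such subblocks of a
given level cover at most a fraction $1/Q$ of the block. By (\ref{eq.U}), one
checkpoint at $z$ excludes length at most $4AN^2m(z)/Q$. By (\ref{eq.count}), the
sum of $m(z)$ over all checkpoints is at most $N^2m(y)$.
\end{proof}

The next lemma says that marked or withheld nodes own a fair share of whichever
blocks Bob decides to fill.

\begin{lemma}\label{lem.sample}
Consider a layer at $z$, a level $b$ in its range, and a moment at which each
node of level $b+1$ below $z$ is selected independently with probability $q$. Let
the functions $\theta:Z\to\mathbb{Z}$ and $F:Z\to[0,N^2]$ be determined before
the selection, with $F(\omega)=0$ unless $I_b(\omega)\subseteq U_z$. Let $X$ be
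the set of $\omega\in Z$ with $e_b(\omega)>\theta(\omega)$ at some later moment.
Let $X^*$ consist of the normal points of $X$ that belong to selected nodes. Then
\[ q\int_XF\ \le\ \int_{X^*}F+\mbox{\rm error}, \]
with a nonnegative error term. If the lemma is used at most $BT+1$ times for each
layer, the sum of all error terms has expectation at most $N^{-4}m(y)$.
\end{lemma}
\begin{proof}
Let $\chi(\omega)$ indicate that $\omega$ belongs to a selected node. For a block
$I\subseteq U_z$ of level $b$ and for $0\le c\le E$, let $\xi(I,c)$ be the
integral of $(\chi-q)F$ over $\{\omega\in I\cap Z:\theta(\omega)<c\}$. This is a
linear combination of independent centered indicators, one for each node of level
$b+1$. The coefficients lie in $[0,N^2A|I|/Q]$ and sum to at most $N^2|I|$.
Bounding the variance gives
\[ {\bf E}|\xi(I,c)|\le N^2|I|\sqrt{A/Q}. \]
Whatever Bob does, $|\int_X(\chi-q)F|\le\sum_{I,c}|\xi(I,c)|$. By (\ref{eq.U}),
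this sum has conditional expectation at most $N^{-7}m(z)$. Discarding the points
of $z$ that are not normal costs at most $N^2$ times their length. By
(\ref{eq.count}), each leaf is involved in at most $N^2$ uses of the lemma. The
expected total is thus at most $(N^{-5}+N^{-11})m(y)$.
\end{proof}

Below, ``error'' always stands for a sum of these error terms. We shall use the
lemma once for each opening and fewer than $B$ times for each round.

\subsection{Openings}

Each run $G$ has a {\em floor} $f_G(\omega)$, defined for the points of $Z$ that
belong to its root. We put $f_{G_0}=-1$. For a layer of $G$ with last level $b$,
put
\begin{equation}\label{eq.g}
g(\omega)=\max\{f_G(\omega),\,e_b(\omega)+1\},
\end{equation}
evaluated at the end of the opening. The children made by the $t$th round of this
layer have floor $g+t$. So the floor of a run is determined when the run starts.
We say that $\omega$ {\em enters} $G$ if $e_{b(G)}(\omega)>f_G(\omega)$ at the end
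of $G$. Every point of $Z$ enters $G_0$.

Suppose that a layer of $G$, with last level $b$, contains live pairs
$(\omega,j)$ when it starts. Let $e_*(\omega)$ be the least of their values
$e_j(\omega)$ at that moment. If
\begin{equation}\label{eq.unsteady}
e_b(\omega)>\max\{f_G(\omega),e_*(\omega)\}+1
\end{equation}
at the end of the opening, then all pairs $(\omega,j)$ in this layer are called
{\em unsteady} in $G$.

\begin{lemma}\label{lem.open}
Let $G$ be a guarded run of height $h_G$, and let $Y\subseteq Z$ be a set of
points of its root, determined when $G$ starts. The pairs with $\omega\in Y$ that
are unsteady in $G$ have measure at most
\[ A^{-9}h_G\,|\{\omega\in Y:\omega\mbox{ enters }G\}|+\mbox{\rm error}. \]
\end{lemma}
\begin{proof}
Let the layers have height $h_G/r$. Apply Lemma~\ref{lem.sample} to the marks of
each layer, with $q=A^{10}/r$ and the threshold in (\ref{eq.unsteady}). Take
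$F=A^{-10}h_G$ on the points of $Y$ for which $e_*$ is defined, and $F=0$
elsewhere. Then $q\int_XF$ is the measure of the unsteady pairs in that layer.
Since $E\le A$, it suffices to show that a point contributes to $\int_{X^*}F$ in
at most $E$ layers, and only if it enters $G$.

Suppose that $\omega$ contributes in some layer. By (\ref{eq.normal}) and
(\ref{eq.unsteady}), from the end of the opening onward we have
\[ e_{j'}(\omega)\ge\max\{f_G(\omega),e_*(\omega)\}+1\qquad(b\le j'<N). \]
So $\omega$ enters $G$. Moreover, $\omega$ belongs to a marked node, so the lower
layers on its path start only after this opening has ended. In each of them
$e_*(\omega)$, if defined, is larger than in the present layer. As
$0\le e_*\le E-2$ at every contribution, there are at most $E$ contributions.
\end{proof}

This proves Theorem~\ref{theo.repair} for runs of $\cS_i$. Indeed, let $v$ be
repaired. The points initially in its block give pairs $(\omega,j)$ with node
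$v$, of measure at least $m(v)/4$, that are live until the opening ends. Being
clean, the block does not change between the start of $G_0$ and the start of the
layer. If $\omega$ is normal and the pair is not unsteady, then
$e_j(\omega)\le e_b(\omega)+1\le e_*(\omega)+2$ at the end of the opening, so the
fullness has grown by at most $2$. Thus all these pairs are accounted for by
Lemma~\ref{lem.normal} and by Lemma~\ref{lem.open} with $Y=Z$. Their expected
total measure is at most $2A^{-8}hm(y)$.

\subsection{The Cost of Entering a Run}

From now on $G_0$ is a run of $\cP_\nu$. To make a block much fuller during a
round, Bob must fill holes among the points of withheld nodes. He can do that only
with points of other nodes, and so he makes some lower blocks unclean. We
introduce weights that let these losses multiply over nested runs.

Let $\psi(n)=\min\{A^4,(1+\kappa)^n\}$. Since $(1+\kappa)^{1/\kappa}\ge2$, we have
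$\psi(\nu/2)=A^4$. The following notions are defined together, in order of time.

\begin{definition}\label{def.weights}\rm
Let the run $G$ contain the pair $(\omega,j)$.
\begin{itemize}
\item Let $n$ be the number of runs broken by the pair that ended before $G$
started, plus the number of proper ancestors of $G$ in which the pair is regular.
The {\em weight} $w_G(\omega,j)$ is $\psi(n)$ if the pair is live at the start of
$G$, and $0$ otherwise.
\item Suppose that $G$ is not a run of $\cP_0$. Its scale divides its range into
ranges of layers, and each of these into $B$ parts. In the layer range containing
$j$, let $W_i(\omega)$ be the sum of $w_G(\omega,\cdot)$ over the $i$th part. If
$j$ lies in the $i$th part, the pair is {\em regular} in $G$ when
\[ i\le B-T\quad\mbox{and}\quad W_{i'}(\omega)\ge W_i(\omega)/4
\ \mbox{ for }i<i'\le i+T . \]
The pair {\em breaks} $G$ if it is regular in $G$ and $\omega$ enters a child of
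$G$ that contains the pair.
\item Let $n'$ be $n$ plus the number of runs broken by the pair among $G$ and its
descendants. The {\em final weight} $w'_G(\omega,j)$ is $\psi(n')$ if the pair is
live at the end of $G$, and $0$ otherwise.
\end{itemize}
\end{definition}

The weights $w_G$ are determined before the scale of $G$ is drawn.

Entering is hereditary in the following sense. Let $\omega$ be normal, and let an
initially live pair $(\omega,j)$ be contained in a child $G'$ of $G$. If $\omega$
enters $G'$, then it enters $G$. For at the end of $G'$, (\ref{eq.normal}) gives
\[ e_{b(G)}(\omega)\ge e_{b(G')}(\omega)-1\ge f_{G'}(\omega)>f_G(\omega). \]

\begin{lemma}\label{lem.break}
Consider the pairs with $\omega$ normal that are live at the end of $G_0$ and
break at least $\nu/2$ runs. Their expected measure is at most $2A^{-3}hm(y)$.
\end{lemma}
\begin{proof}
Consider a layer of a run $G$, with root $z$. Let $b_1<\cdots<b_B$ be the last
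levels of its parts, and let $g$ be as in (\ref{eq.g}). For $\omega\in Z$
belonging to $z$, let $\tau_i(\omega)$ be the first $t\le T$ such that
$e_{b_i}(\omega)>g(\omega)+t$ at the end of round $t$. Put $\tau_i(\omega)=\infty$
if there is none. If $\omega$ enters a child in part $i$ during round $t$, then
$\tau_i(\omega)\le t$. For $i<B$ and $t\le T$, put
\[ X_{i,t}=\{\omega:\ I_{b_i}(\omega)\subseteq U_z,\ \
\tau_i(\omega)=t\le\tau_{i+1}(\omega)\}. \]
Suppose that $\omega\in X_{i,t}$ is normal and that its node of level $b_i+1$ is
withheld in round $t$. Then we say that the pairs $(\omega,j)$ with $j$ in part
$i+1$ are {\em lost} in $G$.

\begin{claim}\label{cl.lost}
If $(\omega,j)$ is lost in $G$, then $\omega$ enters $G$. The pair is not live at
the end of $G$, nor at the start of any child that contains it and that $\omega$
enters.
\end{claim}
\begin{proof}
By (\ref{eq.normal}), at the end of round $t$ we have
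$e_{j'}(\omega)\ge g(\omega)+t$ for all $j'\ge b_i$. So $\omega$ enters $G$. Just
before round $t$ we had $e_{b_{i+1}}(\omega)\le g(\omega)+t-1$. For $t>1$ this
holds because $\tau_{i+1}(\omega)\ge t$. For $t=1$ it follows from (\ref{eq.g})
and from (\ref{eq.normal}) at the end of the opening.

Hence $I_{b_{i+1}}(\omega)$ received new points during round $t$. They do not
belong to the withheld node. Every block $I_j(\omega)$ with $j$ in part $i+1$
contains them, so the pair is not live after round $t$. In round $t$ no child
contains the pair. In earlier rounds $\omega$ entered no child in part $i+1$,
because $\tau_{i+1}(\omega)\ge t$.
\end{proof}

\begin{claim}\label{cl.pay}
Integrating over the pairs contained in $G$,
\[ \kappa\int_{\mbox{\scriptsize\rm break }G}w_G\ \le\
\int_{\mbox{\scriptsize\rm lost in }G}w_G+\mbox{\rm error}. \]
\end{claim}
\begin{proof}
We treat each layer separately. Suppose that a pair $(\omega,j)$ of positive
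weight, with $j$ in part $i$, breaks $G$. Then $\tau_i(\omega)\le T$. The $T+1$
values $\tau_i(\omega),\ldots,\tau_{i+T}(\omega)$ cannot be strictly decreasing.
At the first place $i'$ where they fail to decrease, we have $\omega\in X_{i',t}$
for some $t$, and $i\le i'<i+T$. By regularity,
$W_i(\omega)\le4W_{i'+1}(\omega)$. Each $i'$ arises from at most $T$ values of
$i$, and $4T\kappa=\varphi$. So this layer contributes at most
\[ \sum_{i',t}\ \varphi\int_{X_{i',t}}W_{i'+1} \]
to the left-hand side.

Apply Lemma~\ref{lem.sample} to the nodes of level $b_{i'}+1$ withheld in round
$t$, with $\theta=g+t$. Take $F=W_{i'+1}$ on the points with
$I_{b_{i'}}(\omega)\subseteq U_z$ and $\tau_{i'}(\omega),\tau_{i'+1}(\omega)\ge t$,
and $F=0$ elsewhere. This function is determined before round $t$. The lemma
bounds each term by the weight of the corresponding lost pairs, plus an error.
For fixed $i'$ the sets $X_{i',t}$ are disjoint, so no pair is counted twice.
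\end{proof}

Let $\Delta(G)$ be the integral of $w'_G-w_G$ over the pairs in $G$ for which
$\omega$ is normal and enters $G$. For a run of $\cP_0$ we have $\Delta(G)\le0$.

For any other run, take such a pair and assume that it is initially live, since
otherwise all its weights vanish. Let $G_1,\ldots,G_l$ be, in order, the children
that contain it and that $\omega$ enters. By heredity, the pair breaks no run
within the other children. If $l=0$, then $w'_G\le w_G$. If $l\ge1$, then
Definition~\ref{def.weights} gives
\[ w_{G_1}\le(1+\kappa\one_{\rm break})\,w_G,\qquad
w_{G_{i+1}}\le w'_{G_i},\qquad w'_G\le w'_{G_l}. \]
If the pair is lost in $G$, then $w'_G$ and all $w_{G_i},w'_{G_i}$ vanish, by
Claim~\ref{cl.lost}. So in every case
\[ w'_G-w_G\ \le\ \kappa\one_{\rm break}\,w_G-\one_{\rm lost}\,w_G
+\sum_{i=1}^l(w'_{G_i}-w_{G_i}). \]
Integrate this inequality. The domain includes all lost pairs, by
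Claim~\ref{cl.lost}. By heredity it also includes all pairs that contribute to
$\Delta(G')$ for a child $G'$. Claim~\ref{cl.pay} now yields
\[ \Delta(G)\le\sum_{G'\mbox{\scriptsize\ child of }G}\Delta(G')+\mbox{error}. \]
Summing over the family, ${\bf E}\Delta(G_0)\le N^{-4}m(y)$. Since $w_{G_0}\le1$,
the integral of $w'_{G_0}$ over pairs with $\omega$ normal has expectation at most
$2Ahm(y)$. The pairs in the lemma have $w'_{G_0}=A^4$.
\end{proof}

\subsection{The Repair Inequality}

Lemma~\ref{lem.break} charges Bob only for regular pairs. The purpose of the
random scale is to make most pairs regular. Put $p=1/(128T^2)$. Call a pair
{\em fragile} in $G$ if it is live at the start of $G$ and fails to be regular for
more than $pD$ of the $D$ possible scales. The next lemma concerns only a single
sequence of weights, and is proved in Appendix~\ref{app.B}.

\begin{lemma}\label{lem.scale}
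For a guarded run $G$ of height $h_G$ and a point $\omega$, at most $A^{-9}h_G$
pairs $(\omega,j)$ are fragile in $G$.
\end{lemma}

We now prove Theorem~\ref{theo.repair} for runs of $\cP_\nu$.

\begin{proof}
A pair contained in $G$ is {\em eligible} in $G$ if $\omega$ entered fewer than
$R$ of the runs that contain the pair and ended before $G$ started. A pair is
{\em spoiled} if, in some run that $\omega$ enters, it is eligible and is fragile
or unsteady.

\begin{claim}\label{cl.spoiled}
The spoiled pairs have expected measure at most $(2\log N)A^{-3}hm(y)$.
\end{claim}
\begin{proof}
Let $Y_G$ be the set of points with at least $A^{-4}h_G$ eligible pairs in $G$. It
is determined when $G$ starts.

First consider pairs that are eligible in some $G$ with $\omega\notin Y_G$. Fix
$\omega$ and an interval of levels, and look at the first such run with that
range. A pair never regains eligibility. So all such runs with that range together
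account for less than a fraction $A^{-4}$ of its levels. Ranges of equal length
are equal or disjoint, and there are at most $\log N$ lengths. These pairs
therefore have measure at most $(\log N)A^{-4}h|Z|$.

By Lemmas~\ref{lem.open} and \ref{lem.scale}, the other spoiled pairs have measure
at most
\[ 2A^{-9}\sum_Gh_G\,|\{\omega\in Y_G:\omega\mbox{ enters }G\}|+\mbox{error}. \]
The term for $G$ in the sum is at most $A^4$ times the measure of the eligible
pairs in $G$ whose point enters $G$. A pair is counted in this way for at most
$R+\nu$ runs. Indeed, take the last of them to start. Fewer than $R$ of the others
ended before it started, and the rest are among its at most $\nu$ proper
ancestors. The displayed expression is thus at most $2A^{-5}(R+\nu)h|Z|$ plus the
error. The claim follows from $|Z|\le Am(y)$.
\end{proof}

Label the runs containing a given pair by words over $\{1,\ldots,T\}$, according to
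the rounds in which they and their ancestors are made. They form a subtree of the
$T$-ary tree, with root $G_0$. The pair is {\em unlucky} in a guarded run if it is
live at the start, not fragile, and not regular. It is {\em exceptional} if some
subtree with $\nu$ vertices, containing the root, has at least $\nu/2$ runs in
which the pair is unlucky.

\begin{claim}\label{cl.exc}
Each pair is exceptional with probability at most $2^{-\nu}$.
\end{claim}
\begin{proof}
Given the past, the pair is unlucky in a run with probability at most $p$. So for
any $\nu/2$ given labels, the probability that these runs occur and the pair is
unlucky in all of them is at most $p^{\nu/2}$. A subtree with $\nu$ vertices
containing the root is determined by listing, in depth-first order, which children
each vertex has. There are thus at most $\binom{T\nu}{\nu-1}\le(\mathrm{e}T)^\nu$
subtrees, where $\mathrm{e}=2.718\ldots$. Each has at most $2^\nu$ subsets. Finally,
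$2\mathrm{e}T\sqrt p<1/2$.
\end{proof}

\begin{claim}\label{cl.gain}
Let $\omega$ be normal. Suppose that $(\omega,j)$ is live at the end of $G_0$, is
neither spoiled nor exceptional, and breaks fewer than $\nu/2$ runs. Then
$e_j(\omega)$ grows by at most $\Gamma$ during $G_0$.
\end{claim}
\begin{proof}
We consider only runs containing the pair, and call a run entered if $\omega$
enters it. By heredity, the entered runs form a subtree containing $G_0$. Call a
run {\em inner} if it has an entered child.

Suppose that there are at least $\nu$ inner runs. The first $\nu$ to start form a
subtree containing the root. Before any one of them starts, at most $T(\nu-1)<R$
entered runs have ended. So the pair is eligible in each of them, and hence not
fragile. In each it is therefore either regular, and breaks the run, or unlucky.
One of the two cases occurs at least $\nu/2$ times, contrary to the assumptions.

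So there are fewer than $\nu$ inner runs. No run of $\cP_0$ is entered, since its
$\nu$ proper ancestors would be inner. There are at most $1+T(\nu-1)\le R$ entered
runs. The pair is eligible in all of them, and hence unsteady in none.

For an entered run $G$, let $u_G$ be the larger of $f_G(\omega)$ and the value of
$e_j(\omega)$ at the start of $G$. As the pair stays live, its block changes only
when a leaf below its node is activated. In particular, it does not change between
the start of $G$ and the start of the layer containing the pair. For this layer,
the failure of (\ref{eq.unsteady}) gives $e_b(\omega)\le u_G+1$ at the end of the
opening. By (\ref{eq.normal}) and (\ref{eq.g}) we obtain the following bounds.
\begin{itemize}
\item At the end of the opening, $e_j(\omega)\le u_G+2$.
\item The floors of the children are at most $u_G+T+2$.
\item At the end of a child that is not entered, $e_j(\omega)\le u_G+T+3$.
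\end{itemize}
Every change of the block happens in the opening of an entered run, or in a
child of an entered run that is not itself entered. No entered run starts during
such an opening or child. Let $c$ be the initial value of $e_j(\omega)$. By
induction, the $l$th entered run to start has $u_G\le c+(l-1)(T+3)$, and the final
value of $e_j(\omega)$ is at most $c+R(T+3)$.
\end{proof}

A repaired node $v$ gives pairs with node $v$, of measure at least $m(v)/4$, that
are live at the end and violate the conclusion of Claim~\ref{cl.gain}. By
Lemmas~\ref{lem.normal} and \ref{lem.break} and Claims~\ref{cl.spoiled} and
\ref{cl.exc}, the expected mass of the repaired nodes is at most
\[ 4\left(N^{-15}+2A^{-3}+(2\log N)A^{-3}+2^{-\nu}A\right)hm(y)
\ \le\ A^{-2}hm(y). \]
\end{proof}

\section{Winning the Filling Game}\label{sect.win}

We can now prove Theorem~\ref{theo.game}.

\begin{proof}
Consider Alice's run of $\cS_k$ and a node $v$ of level less than $N$. A run of
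$\cS_i$ containing $v$, with $i\ge1$, has at most one layer containing $v$. Call
this a {\em layer of $v$}. Its opening consists of two runs of $\cS_{i-1}$, and its
closing of $J$ runs of $\cP_\nu$, all containing $v$. So $v$ has fewer than
$2^k=4A$ layers, and lies in fewer than $4A(J+1)$ of the runs to which
Theorem~\ref{theo.repair} applies. The sum of $hm(y)$ over these runs is therefore
at most $4A(J+1)N$. By that theorem, the nodes repaired in any of them have
expected total mass at most $4(J+1)N/A=o(N)$.

Call $v$ {\em flooded} if, in one of its layers, the marked nodes below $v$ have
mass greater than $m(v)/(4A)$. By Markov's inequality this has probability at most
$16A^{12}/B^{2T}=o(1)$.

\begin{claim}
A node that is neither flooded nor repaired is not served.
\end{claim}
\begin{proof}
Every activation below $v$ takes place in a run of $\cS_0$ containing $v$, or in
the closing of a layer of $v$. Call these periods {\em episodes}. In a run of
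$\cS_0$, the activated leaves below $v$ have $k$ distinct bits prescribed, all in
letters that follow $v$. Their mass is at most $2^{-k}m(v)=m(v)/(4A)$. The same
bound holds for a closing, since $v$ is not flooded. So each episode adds length at
most $m(v)/4$ to the points belonging to $v$.

Suppose that a block $I$ serves $v$. It is clean for $v$ at all times. Consider the
end of the first episode after which $I$ is at least one quarter occupied. If this
episode is the first of the two runs of $\cS_0$ in an opening, move on to the end
of the second. At this moment $I$ is less than three quarters occupied, so its
fullness is $0$.

At most $k$ layers of $v$ are in progress at this moment. What remains of each is
at most its closing, preceded possibly by one complete run of some $\cS_i$ with
$i\ge1$. Within such a run, the activations below $v$ occur in one opening and one
closing. The rest of the history of $I$ thus consists of at most $k$ openings and
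$2kJ$ runs of $\cP_\nu$. Each of the runs concerned starts with $I$ at least one
quarter occupied. Since $v$ is repaired in none of them, the final fullness of $I$
is at most $2k+2kJ\Gamma<E$. This contradicts the choice of $I$.
\end{proof}

By Lemma~\ref{lem.cover} and Markov's inequality, the probability that fewer than
half of the leaves below $v$ are activated is at most $2k4^{-J}=o(1)$. Altogether,
the nodes of levels less than $N$ that are not needy have expected total mass
$o(N)$. For large $a$ there is therefore an outcome of the random choices, and a
level, at which the needy nodes have mass at least $1/2$. Bob's strategy loses
that play.
\end{proof}

\section{Conclusion}

On data that are random for a recursive measure, the shortest program and the
universal mixture give the same code lengths up to a constant. On arbitrary data of
length $n$ they can differ by a fixed power of $\log n$. In particular, no coding
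theorem for sequences holds with an error polynomial in $\log\log n$. We have not
tried to optimize the exponent $1/20$, and we do not determine the best exponent.

\appendix

\section{Appendix: Monotone Complexity and Universal Probability}\label{app.A}

A monotone machine reads its input and writes its output from left to right. Fix a
universal one. A string $p$ is a {\em program for $x$} if the machine has written
$x$, or an extension of $x$, at some time when it has read no input beyond $p$.
This relation is recursively enumerable. A program for $x$ is a program for every
prefix of $x$, and programs for incomparable strings are incomparable. The
{\em monotone complexity} $\Km(x)$ is the least length of a program for $x$.

A {\em semimeasure} is a nonnegative function $\mu$ on binary strings that is at
most $1$ on the empty string and satisfies $\mu(x)\ge\mu(x0)+\mu(x1)$. It is
{\em enumerable} if it can be computably approximated from below. There is an
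enumerable semimeasure ${\bf M}$ such that every enumerable semimeasure $\mu$
satisfies $\mu\le c_\mu{\bf M}$ for some constant $c_\mu$ \cite{ZL70}. We put
$\KM(x)=-\log{\bf M}(x)$. For these facts and for (\ref{eq.known}), see
\cite{LV,SUV}.

\section{Appendix: Regularity at a Random Scale}\label{app.B}

We prove Lemma~\ref{lem.scale}.

\begin{proof}
Write $w(j)=w_G(\omega,j)$, so that $w(j)\in\{0\}\cup[1,A^4]$. Choose $j$ uniformly
in the range of $G$. Divide the range into $B^s$ equal intervals, and let
$\alpha_s$ be the average of $w$ over the one containing $j$. At scale $s$ this
interval is the layer range of $j$, and the next finer interval is its part. Let
$\chi_s$ indicate that $(\omega,j)$ is not regular at scale $s$. It depends only on
that part. Put $\delta=1/(48T)$. We show that, conditionally on the interval at
scale $s$,
\begin{equation}\label{eq.step}
{\bf E}\left[\sqrt{\alpha_{s+1}}\,(1+\delta)^{\chi_s}\right]
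\le(1+2\delta T/B)\sqrt{\alpha_s}.
\end{equation}

This is clear if $\alpha_s=0$. Otherwise let $\zeta_i$ be the value of
$\sqrt{\alpha_{s+1}/\alpha_s}$ on the $i$th part, and let $V$ be the mean of
$(\zeta_i-1)^2$. The mean of $\zeta_i^2$ is $1$, so the mean of $\zeta_i$ is
$1-V/2$.

If part $i\le B-T$ is not regular, then $\zeta_{i'}<\zeta_i/2$ for some
$i<i'\le i+T$. Hence $\zeta_i>4/3$ or $\zeta_{i'}<2/3$. At most a fraction $9V$ of
the parts have $|\zeta_i-1|>1/3$. So the fraction of parts that are not regular is
at most $T/B+9(T+1)V$. Using $\zeta\le(\zeta-1)^2+5/4$, the mean of $\zeta_i\chi_s$
is at most
\[ V+\tfrac54\left(T/B+9(T+1)V\right)\ \le\ 24TV+2T/B. \]
Multiplying by $\delta$ and adding $1-V/2$ gives (\ref{eq.step}).

Let $H=\chi_{T+1}+\cdots+\chi_{T+D}$. Iterate (\ref{eq.step}), using
$\alpha_{T+1}\le A^4$ and $2T/B\le p/4$:
\[ {\bf E}\left[\sqrt{\alpha_{T+D+1}}\,(1+\delta)^H\right]
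\le A^2\exp(\delta pD/4). \]
On each finest interval $H$ is constant. The fraction of its levels with $w>0$ is
at most the average of $\sqrt w$, and hence at most $\sqrt{\alpha_{T+D+1}}$. Since
$1+\delta\ge\exp(3\delta/4)$, the probability that $w(j)>0$ and $H>pD$ is at most
\[ A^2\exp(-\delta pD/2)=A^2\exp(-4T/3)\le A^22^{-T}=A^{-9}. \]
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK26} B. Bauwens and G. Kuznetsov, Solomonoff induction of selected bits
and online classification, arXiv:2610.18632, 2026.

\bibitem{Be26} M.A. Bender, A. Conway, M. Farach-Colton, H. Koml\'os, W. Kuszmaul,
and N. Wein, Tight bounds for memory allocation with and without request
fragmentation, arXiv:2608.28462, 2026.

\bibitem{Da11} A.R. Day, Increasing the gap between descriptional complexity and
algorithmic probability, {\em Trans. Amer. Math. Soc.} 363 (2011), 5577--5604.

\bibitem{Ga83} P. G\'acs, On the relation between descriptional complexity and
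algorithmic probability, {\em Theoret. Comput. Sci.} 22 (1983), 71--93.

\bibitem{Hu06} M. Hutter, Sequential predictions based on algorithmic complexity,
{\em J. Comput. System Sci.} 72 (2006), 95--117.

\bibitem{Le73} L.A. Levin, On the notion of a random sequence, {\em Soviet Math.
Dokl.} 14 (1973), 1413--1416.

\bibitem{LV} M. Li and P.M.B. Vit\'anyi, {\em An Introduction to Kolmogorov
Complexity and Its Applications}, 4th ed., Springer, 2019.

\bibitem{SUV} A. Shen, V.A. Uspensky, and N. Vereshchagin, {\em Kolmogorov
Complexity and Algorithmic Randomness}, American Mathematical Society, 2017.

\bibitem{So64} R.J. Solomonoff, A formal theory of inductive inference, Parts I and
II, {\em Inform. Control} 7 (1964), 1--22, 224--254.

\bibitem{So78} R.J. Solomonoff, Complexity-based induction systems: comparisons and
convergence theorems, {\em IEEE Trans. Inform. Theory} 24 (1978), 422--432.

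\bibitem{VL} P.M.B. Vit\'anyi and M. Li, Minimum description length induction,
Bayesianism, and Kolmogorov complexity, {\em IEEE Trans. Inform. Theory} 46 (2000),
446--464.

\bibitem{Ya77} A.C. Yao, Probabilistic computations: toward a unified measure of
complexity, {\em Proc. 18th IEEE Symp. Foundations of Computer Science}, 1977,
222--227.

\bibitem{ZL70} A.K. Zvonkin and L.A. Levin, The complexity of finite objects and the
development of the concepts of information and randomness by means of the theory of
algorithms, {\em Russian Math. Surveys} 25:6 (1970), 83--124.

\end{thebibliography}

\end{document}
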